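\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\Ys}{\mathcal{Y}^\star}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

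\title{Solving low-rank semidefinite programs at a linear rate\\
without inner tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Hu showed that an augmented Lagrangian method (ALM) with the
Burer--Monteiro factorization converges for semidefinite programs (SDPs) if
its non-convex subproblems are solved to summable tolerances. We remove this
requirement. After the multiplier and penalty updates are damped by one
self-adaptive factor, a single gradient or saddle-escaping step per update
gives global convergence, with a bounded penalty and from any initial
factorization size. If the SDP has a unique solution and satisfies strict
complementarity, the convergence is R-linear. Accuracy $\epsilon$ then takes
$O(\log(1/\epsilon))$ gradients and extreme eigenvectors in total, whatever
the rank of the solution. The multipliers need not be unique, and their limit
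need not be strictly complementary. We also show that without damping, the
rank-adaptive scheme of Wang and Hu can cycle even if every factorized
subproblem is solved to global optimality.
\end{abstract}

\section{Introduction}
This paper concerns the semidefinite program
\begin{equation}\label{sdp}
\min_{X\succeq0}\ \ip CX\quad\text{s.t.}\quad\cA(X)=b,\quad\cB(X)=d,\tag{SDP}
\end{equation}
with a symmetric $n\times n$ matrix variable. The $m$ linear equations
$\cA(X)=b$ are general. The $l$ equations $\cB(X)=d$ are simple, such as unit
trace or unit diagonal, and may be absent.

When a low-rank solution is expected, one can substitute $X=YY\T$ \cite{BM},
keep $\cB(YY\T)=d$ as a manifold constraint \cite{JBAS}, and treat $\cA(X)=b$
by an augmented Lagrangian method (ALM) \cite{WDLW,WH}. A negative eigenvalue
of the dual slack matrix $S$ supplies a new column of $Y$ along which to leave
a saddle point. The solver {\tt ManiSDP} of Wang and Hu \cite{WH} is built in
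this way. Their main theorem \cite[Theorem~4.9]{WH} says that all limit points
are KKT points if the factors are bounded and both the Riemannian gradient
norms and the negative parts of $\lambda_{\min}(S)$ are summable over the outer
iterations.

That hypothesis requires each non-convex subproblem to be solved almost
globally. The algorithm actually run in \cite[Section~5]{WH} does much less: it
makes one saddle escape and a fixed number of trust-region steps per
multiplier update. Wang and Hu leave open whether convergence can be proved
under much weaker conditions, and what accounts for the fast rate they
observe. We address both questions.

\medskip\noindent{\bf Related literature.}
The classical theory of the inexact ALM assumes summable errors \cite{Rock},
and its linear rates \cite{CST,LDZ} count outer iterations. Recent low-rank
ALMs \cite{MSC,AMS,TT} also control the accuracy of each subproblem. For a dual
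variant of {\tt ManiSDP}, Wang, Hu and Xia \cite{WHX} prove convergence of the
multipliers under a forcing condition on the inner errors, and rank
identification under further hypotheses on the iterates. Ding, Lu and Yang
\cite{DLY} consider strictly complementary SDPs with a unique solution. They
show that gradient descent solves one factorized subproblem at a linear rate,
provided that it starts near the solution with enough columns and that the
multiplier is near a strictly complementary one. Ding \cite{Ding} proves
quadratic growth at such a multiplier without uniqueness.

Several methods on compact domains use one eigenvector per multiplier update
and converge globally, among them the conditional gradient ALMs
\cite{GPL,YFC,SMF} and the bundle ALM \cite{LZ}. Their general rates for SDPs
are sublinear. The linear rates in \cite{DG,LZ,LHXGY} use a spectral model
whose dimension is at least the rank of the solution. Garber \cite{Garber}
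obtains a linear rate from extreme eigenvectors alone, for smooth minimization
over the spectrahedron without further affine constraints.

For ADMM and PDHG, local linear convergence is known when the limit is
strictly complementary \cite{KJY,Jiang}; see \cite{KY} for the dynamics near
other limits and \cite{Kang} for exact Boolean moment relaxations. Ding and
Yang \cite{DY} give a linearly convergent log-det variant of PDHG that selects
a strictly complementary limit. These methods work with full-size matrices.

\medskip\noindent{\bf Contributions.}
We add one scalar $\theta_k\in(0,1]$ to the framework of \cite{WH}. It damps
the multiplier and penalty updates and is computed from residuals that are
already available. We prove the following.

$\bullet$ \emph{Global convergence without tolerances}
(Theorem~\ref{thm:global}). It is enough that the inner solver does as well as
one gradient step and as well as one saddle-escaping step. Any further descent
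and a safeguarded rank truncation are allowed. The whole dual sequence
converges, and the factors are automatically bounded if the solution set is.
The theorem contains \cite[Theorem~4.9]{WH} as a case in which
$\theta_k\equiv1$.

$\bullet$ \emph{Linear convergence} (Theorem~\ref{thm:linear}), our main
result. If \eqref{sdp} has a unique solution and some strictly complementary
multiplier, then from every starting point $\theta_k$ stays away from zero and
the iterates converge R-linearly. Each iteration needs one gradient and one
eigenvector. No parameter depends on the rank or the conditioning of the
problem.

$\bullet$ \emph{The damping cannot be omitted} (Theorem~\ref{thm:cycle}). For
every bound on the number of escape directions, the undamped algorithm of
\cite[Section~5]{WH} has a cycle of length three on some such SDP when its
factorized subproblems are solved globally.

To our knowledge, Theorem~\ref{thm:linear} is the first linear rate for an ALM
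that uses one eigenvector per multiplier update on SDPs with general affine
constraints and solutions of arbitrary rank. Compared with \cite{DLY}, it
covers the entire method, needs no local initialization or rank estimate, and
allows the multipliers to approach a point where strict complementarity fails.
The idea of offsetting an incomplete primal minimization by a short dual step
comes from Hong and Luo \cite{HL} and is also used in \cite{GPL}. Step sizes
driven by accumulated residuals are familiar from AdaGrad \cite{DHS}.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alm} introduces the
damped ALM. Section~\ref{sec:inner} describes the inner step and proves global
convergence. Section~\ref{sec:linear} proves the linear rate,
Section~\ref{sec:cycle} constructs the cycle, and Section~\ref{sec:con}
concludes.

\section{Notation and preliminaries}\label{sec:pre}
We write $\Sn$ for the symmetric $n\times n$ matrices and $\|\cdot\|$ for the
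Euclidean or Frobenius norm. Let $\cB(X)=(\ip{B_i}X)_{i=1}^l$ with $B_i\in\Sn$,
and let $\cA^*,\cB^*$ be the adjoints. Put
\[
\cM=\{X\succeq0\mid\cB(X)=d\},\qquad
\cN_p=\{Y\in\R^{n\times p}\mid YY\T\in\cM\},\qquad\cN=\textstyle\bigcup_p\cN_p .
\]
The number $p$ is the factorization size; a factor without columns represents
$X=0$. The letters $c,K$ denote positive constants that may change from line
to line. They may depend on the run of the algorithm but not on the iteration
index $k$. We write $a_k\lesssim b_k$ if $a_k\le Kb_k$ for all large $k$.

A \emph{KKT point} is a triple $(X^\star,y^\star,z^\star)$ with $X^\star$
feasible, $S^\star:=C-\cA^*(y^\star)-\cB^*(z^\star)\succeq0$ and
$S^\star X^\star=0$. The following assumptions, both from \cite{WH}, are in
force throughout.

\begin{assumption}
\eqref{sdp} has a KKT point.
\end{assumption}

\begin{assumption}\label{as:B}
$B_iB_j=0$ for $i\ne j$, and $d_i\ne0$ for all $i$.
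\end{assumption}

Assumption~\ref{as:B} covers $l=0$, unit trace and unit diagonal. Let
$f^\star$ be the optimal value, $\Xs$ the solution set and $\Ys$ the set of
$y$-components of KKT points. Any primal solution and any dual solution
together form a KKT point. For $X=YY\T\in\cM$ and $y\in\R^m$ define, as in
\cite{JBAS,WH},
\[
z_i(X,y)=\frac{\Tr\big(B_i(C-\cA^*(y))X\big)}{\Tr(B_i^2X)},\qquad i=1,\dots,l.
\]
The denominator equals $\|B_iY\|^2\ge d_i^2/\|Y\|^2$, so it is bounded away
from zero on bounded subsets of $\cM$.

\begin{lemma}\label{lem:pre}
Let $(X^\star,y^\star,z^\star)$ be a KKT point. For $X\in\cM$ and $y\in\R^m$,
\begin{align}
\ip CX-f^\star&=\ip{S^\star}X+\ip{y^\star}{\cA(X)-b},\label{eq:gap}\\
z_i(X,y)-z_i^\star&=\Tr\big(B_i(S^\star-\cA^*(y-y^\star))X\big)/\Tr(B_i^2X).
\label{eq:z}
\end{align}
If $\Xs$ is bounded, then so is every sublevel set of
$\ip{S^\star}X+\|\cA(X)-b\|^2$ in $\cM$.
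\end{lemma}
\begin{proof}
For the identities, substitute $C=S^\star+\cA^*(y^\star)+\cB^*(z^\star)$ and
use $B_i\cB^*(z^\star)=z_i^\star B_i^2$. Normalizing an unbounded sequence in a
sublevel set yields a nonzero $H\succeq0$ with $\cA(H)=0$, $\cB(H)=0$ and
$\ip{S^\star}H=0$. Then $X^\star+tH\in\Xs$ for all $t\ge0$.
\end{proof}

By \eqref{eq:z}, $z^\star=z(X^\star,y^\star)$. Hence $z^\star$ and $S^\star$
are affine functions of $y^\star\in\Ys$, and $\Ys$ is closed and convex.

\section{A damped augmented Lagrangian framework}\label{sec:alm}
Given a multiplier $y^k$ and a penalty $\sigma_k$, let
\[
\Phi_k(X)=\ip CX-\ip{y^k}{\cA(X)-b}+\frac{\sigma_k}2\|\cA(X)-b\|^2,\qquad
\Psi_k(Y)=\Phi_k(YY\T).
\]
Algorithm~\ref{alg:outer} is the outer method. We give $Y^k$ the index of the
function $\Psi_k$ from which it is computed; this differs by one from the
convention in \cite{WH}.

\begin{algorithm}[ht]
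\caption{Damped ALM}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $y^1\in\R^m$, $0<\sigma_{\min}\le\sigma_1\le\sigma_{\max}$,
$\Gamma>0$, $\nu\ge0$; set $E_0=0$, $w_1=1$
\FOR{$k=1,2,\dots$}
\STATE Obtain $Y^k\in\cN$ from an inner solver for $\Psi_k$; set
$X^k=Y^k(Y^k)\T$, $r^k=\cA(X^k)-b$
\STATE $\tilde y^k=y^k-\sigma_kr^k$,\quad $z^k=z(X^k,\tilde y^k)$,\quad
$S^k=C-\cA^*(\tilde y^k)-\cB^*(z^k)$
\STATE $\tau_k=\max\{0,-\lambda_{\min}(S^k)\}$,\quad
$e_k=\tau_k+(1+\|Y^k\|)\|S^kY^k\|$
\STATE $E_k=E_{k-1}+w_ke_k$,\quad $\theta_k=\max\{1,E_k/\Gamma\}^{-3/2}$,\quad
$w_{k+1}=(1+\nu\theta_k^2)w_k$
\STATE Choose $\tilde\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ by any rule
\STATE $(y^{k+1},\sigma_{k+1})=(1-\theta_k)(y^k,\sigma_k)
+\theta_k(\tilde y^k,\tilde\sigma_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Riemannian gradient of $\Psi_k$ at $Y^k$ is $2S^kY^k$
\cite[Section~4.1]{WH}, so $e_k$ combines the two errors that \cite{WH} assumes
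to be summable. Here they are only measured. While $E_k\le\Gamma$, the method
coincides with the ALM template of \cite[Section~3]{WH}. When $\nu>0$, the
weights $w_k$ drive $\theta_k$ to zero unless $e_k$ decays geometrically. Note
that $\theta_k$ is nonincreasing and $w_k$ is nondecreasing.

Fix $X^\star\in\Xs$ and put
\[
\alpha_k=\theta_k\sigma_k,\qquad F_k=\Phi_k(X^k)-f^\star,\qquad
g_k=\ip{S^k}{X^k-X^\star}=\ip C{X^k}-f^\star-\ip{\tilde y^k}{r^k}.
\]
Thus $y^{k+1}=y^k-\alpha_kr^k$, and $g_k$ does not depend on the choice of
$X^\star$. Direct substitution gives
\begin{align}
\Phi_{k+1}(X^k)-\Phi_k(X^k)&=\tfrac12\theta_k(\sigma_k+\tilde\sigma_k)\|r^k\|^2
\le\sigma_{\max}\theta_k\|r^k\|^2,\label{eq:shift}\\
\nabla\Phi_{k+1}(X^k)-\cB^*(z^k)&=S^k+\theta_k\tilde\sigma_k\cA^*(r^k).
\label{eq:gshift}
\end{align}
For $X\in\cM$, $r=\cA(X)-b$ and $y^\star\in\Ys$, identity \eqref{eq:gap} yields
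\begin{equation}\label{eq:lower}
\begin{aligned}
\Phi_k(X)-f^\star&=\ip{S^\star}X-\ip{y^k-y^\star}r+\frac{\sigma_k}2\|r\|^2\\
&\ge\ip{S^\star}X+\frac{\sigma_{\min}}4\|r\|^2
-\frac{\|y^k-y^\star\|^2}{\sigma_{\min}}.
\end{aligned}
\end{equation}

The next lemma adapts the quasi-Fej\'er argument of \cite[Section~4.3]{WH}.
Because of the damping, it holds for an arbitrary inner solver.

\begin{lemma}\label{lem:fejer}
For all $y^\star\in\Ys$ and all $k$,
\begin{gather}
g_k=\ip{S^\star}{X^k}-\ip{y^k-y^\star}{r^k}+\sigma_k\|r^k\|^2
\le\max\{1,\Tr X^\star\}\,e_k,\label{eq:g}\\
\|y^{k+1}-y^\star\|^2\le\|y^k-y^\star\|^2-\alpha_k\sigma_k\|r^k\|^2
-2\alpha_k\ip{S^\star}{X^k}+2\alpha_kg_k.\label{eq:fejer}
\end{gather}
Moreover, $\|y^k-y^\star\|$ converges and
$\sum_k\theta_k(\|r^k\|^2+\ip{S^\star}{X^k})<\infty$.
\end{lemma}
\begin{proof}
The equality in \eqref{eq:g} follows from \eqref{eq:gap}. The inequality
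follows from $\ip{S^k}{X^k}\le\|S^kY^k\|\|Y^k\|$ and $S^k\succeq-\tau_kI$. For
\eqref{eq:fejer}, expand $\|y^k-y^\star-\alpha_kr^k\|^2$, eliminate the cross
term by \eqref{eq:g}, and use $\alpha_k\le\sigma_k$. Since $w_k\ge1$,
\[
\sum_k\theta_ke_k\le\sum_k\theta_k(E_k-E_{k-1})
\le\int_0^\infty\max\{1,t/\Gamma\}^{-3/2}\,dt=3\Gamma .
\]
So the last term of \eqref{eq:fejer} has a summable nonnegative upper bound,
which gives both remaining claims.
\end{proof}

\section{A single-step manifold optimization approach}\label{sec:inner}
\subsection{Returning to the manifold}
Let $\Pi_i$ be the orthogonal projector onto the range of $B_i$. These ranges
are mutually orthogonal by Assumption~\ref{as:B}. On the open set of $X\in\Sn$
with $\ip{B_i}X/d_i>0$ for all $i$, define
\[
D(X)=I+\sum_{i=1}^l\Big(\sqrt{d_i/\ip{B_i}X}-1\Big)\Pi_i,\qquad
\cR(X)=D(X)XD(X),
\]
and let $R(Y)=D(YY\T)Y$. Since $D(X)B_iD(X)=d_iB_i/\ip{B_i}X$, we have
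$\cB(\cR(X))=d$ and $R(Y)\in\cN$. The map $\cR$ is smooth and fixes $\cM$
pointwise. For unit trace or unit diagonal, $R$ normalizes $Y$ or its rows.

\begin{lemma}\label{lem:slope}
Let $X\in\cM$, $H\in\Sn$, $z\in\R^l$ and $S=\nabla\Phi_k(X)-\cB^*(z)$. Then
\[
\frac d{dt}\Phi_k(\cR(X+tH))\Big|_{t=0}=\ip SH-2\ip{SX}{J(H)},\qquad
J(H):=\sum_{i=1}^l\frac{\ip{B_i}H}{2d_i}\Pi_i .
\]
\end{lemma}
\begin{proof}
We have $D(X+tH)=I-tJ(H)+O(t^2)$, so the curve has initial velocity
$H-J(H)X-XJ(H)$. This velocity lies in $\ker\cB$, and we may therefore replace
$\nabla\Phi_k(X)$ by $S$ in the chain rule.
\end{proof}

\subsection{The inner step}
Let $v^k$ be a unit eigenvector of $S^k$ for $\lambda_{\min}(S^k)$. For $t\ge0$
consider the gradient curve and the saddle-escaping curve of \cite{JBAS,WH},
\[
Z_1(t)=Y^k-t\,S^kY^k/\|S^kY^k\|,\qquad Z_2(t)=[\,Y^k,\ \sqrt t\,v^k\,].
\]
We set $Z_1\equiv Y^k$ if $S^kY^k=0$, and $Z_2\equiv Y^k$ if $\tau_k=0$. As in
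\cite{WH}, the eigenvector comes from subproblem $k$ and is used in subproblem
$k+1$. Let $\varphi_j(t)=\Psi_{k+1}(R(Z_j(t)))$, with value $+\infty$ where $R$
is undefined. The slopes $\varphi_j'(0)$ are given by Lemma~\ref{lem:slope}.
Algorithm~\ref{alg:inner} computes $Y^{k+1}$ from $Y^k$; the first factor
$Y^1\in\cN$ is arbitrary.

\begin{algorithm}[ht]
\caption{Inner step, with truncation threshold $\zeta\in(0,1)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE For $j=1,2$, let $\mu_j=\max\{0,-\varphi_j'(0)\}$, and let $t_j$ be the
first of $\mu_j,\mu_j/2,\mu_j/4,\dots$ with
$\varphi_j(t_j)\le\varphi_j(0)-t_j\mu_j/2$. Let $Y'$ be whichever point
$R(Z_j(t_j))$ has the smaller value of $\Psi_{k+1}$.
\STATE Choose any $\hat Y\in\cN$ with $\Psi_{k+1}(\hat Y)\le\Psi_{k+1}(Y')$.
\STATE Take a compact singular value decomposition $\hat Y=U\Sigma V\T$. Form
$\check Y$ from $U\Sigma$ by deleting the columns whose singular value is at
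most $\zeta$ times the largest.
\STATE If $R(\check Y)$ is defined and
$\Psi_{k+1}(R(\check Y))\le\frac12(\Psi_{k+1}(Y^k)+\Psi_{k+1}(\hat Y))$, set
$Y^{k+1}=R(\check Y)$. Otherwise set $Y^{k+1}=U\Sigma$.
\end{algorithmic}
\end{algorithm}

In Step 2 one may simply take $\hat Y=Y'$. One may also append more
eigenvectors and run any number of trust-region iterations, as {\tt ManiSDP}
does. Step 3 is the truncation of \cite{WH}, and Step 4 accepts it when it
keeps half of the decrease. In all cases
$\Psi_{k+1}(Y^{k+1})\le\Psi_{k+1}(Y^k)$.

\begin{proposition}\label{prop:descent}
Suppose that Algorithm~\ref{alg:inner} is the inner solver and that $\{Y^k\}$
or $\Xs$ is bounded. Then $\{Y^k\}$ is bounded, the number of trials in Step 1
is bounded uniformly in $k$, and there are $c_1,c_2>0$ with
\begin{equation}\label{eq:descent}
F_{k+1}\le F_k-c_1e_k^2+c_2\theta_k\|r^k\|^2\qquad\text{for all }k.
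\end{equation}
Consequently $\sum_ke_k^2<\infty$.
\end{proposition}
\begin{proof}
By \eqref{eq:shift}, $F_{k+1}\le F_k+\sigma_{\max}\theta_k\|r^k\|^2$.
Lemma~\ref{lem:fejer} and \eqref{eq:lower} then show that $y^k$, $F_k$ and
$\ip{S^\star}{X^k}+\|r^k\|^2$ are bounded. If $\Xs$ is bounded, so is $\{Y^k\}$
by Lemma~\ref{lem:pre}. In either case $\{S^k\}$ is bounded as well.

Each $Z_j(t)Z_j(t)\T$ is a polynomial of degree at most two in $t$, with
constant term $X^k\in\cM$ and uniformly bounded coefficients. Hence there are
$t_0,L>0$, independent of $k$, such that $\varphi_j$ is smooth with
$|\varphi_j''|\le L$ on $[0,t_0]$. The test in Step 1 thus holds for
$t\le\min\{t_0,\mu_j/L\}$. As the $\mu_j$ are uniformly bounded, it holds for
$t\le c\mu_j$ with a fixed $c\in(0,1]$. This bounds the number of trials and
gives $t_j\ge c\mu_j/2$. After Steps 2--4,
\begin{equation}\label{eq:dec}
\Psi_{k+1}(Y^k)-\Psi_{k+1}(Y^{k+1})\ge\tfrac c8\max\{\mu_1,\mu_2\}^2 .
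\end{equation}

Now apply Lemma~\ref{lem:slope} to $\Phi_{k+1}$ at $X^k$, with the matrix $S$
given by \eqref{eq:gshift}. The first curve has
$H=-(S^kX^k+X^kS^k)/\|S^kY^k\|$. The definition of $z^k$ says that
$\Tr(B_iS^kX^k)=0$, so $J(H)=0$. The second curve has $H=v^k(v^k)\T$. We obtain
\[
\mu_1\ge2\|S^kY^k\|-K\theta_k\|r^k\|,\qquad
\mu_2\ge\tau_k-K\|S^kY^k\|-K\theta_k\|r^k\|,
\]
and each bound is trivial when its curve is constant. Therefore
$e_k^2\le K(\max\{\mu_1,\mu_2\}^2+\theta_k\|r^k\|^2)$. Together with
\eqref{eq:dec} and \eqref{eq:shift}, this proves \eqref{eq:descent}. Summing
\eqref{eq:descent} and using Lemma~\ref{lem:fejer} gives the last claim.
\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{thm:global}
Run Algorithm~\ref{alg:outer} with any $\Gamma>0$ and $\nu\ge0$. Suppose that
either
\begin{itemize}
\item[(a)] the inner solver is Algorithm~\ref{alg:inner}, and $\{Y^k\}$ or
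$\Xs$ is bounded; or
\item[(b)] the inner solver is arbitrary, $\{Y^k\}$ is bounded and
$\sum_ke_k^2<\infty$.
\end{itemize}
Then $\dist(X^k,\Xs)\to0$, and $(y^k,z^k,S^k)$ converges to a dual solution
$(y^\infty,z^\infty,S^\infty)$. In particular, every limit point of
$(X^k,y^k,z^k)$ is a KKT point.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:descent} reduces (a) to (b). Put
$\Theta_k=\sum_{j\le k}\theta_j$. By the Cauchy--Schwarz inequality,
$E_k\le w_k\sum_{j\le k}e_j\le Kw_k\sqrt k$. Hence
\begin{equation}\label{eq:Theta}
\Theta_k\ge k\theta_k\ge c\,k^{1/4}w_k^{-3/2},\qquad\text{while}\qquad
\log w_k\le\nu\sum_{j<k}\theta_j^2\le\nu\Theta_k .
\end{equation}
These inequalities force $\Theta_k\to\infty$. By Lemma~\ref{lem:fejer}, there
is then a subsequence along which $r^k\to0$ and $(X^k,y^k,z^k)$ converges.
Since $e_k\to0$, its limit is a KKT point. Call its dual part
$(y^\infty,z^\infty,S^\infty)$. The sequence $\|y^k-y^\infty\|$ converges by
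Lemma~\ref{lem:fejer}, so $y^k\to y^\infty$. Now \eqref{eq:g} gives
\begin{equation}\label{eq:eta}
\ip{S^\infty}{X^k}+\sigma_{\min}\|r^k\|^2\le Ke_k+\|y^k-y^\infty\|\|r^k\|\to0 .
\end{equation}
By \eqref{eq:gap}, every limit point of the bounded sequence $\{X^k\}$ lies in
$\Xs$. Finally, \eqref{eq:z} and
$\|S^\infty Y^k\|^2\le\|S^\infty\|\ip{S^\infty}{X^k}$ show that
\begin{equation}\label{eq:S}
\|z^k-z^\infty\|+\|S^k-S^\infty\|\lesssim
\|y^k-y^\infty\|+\|r^k\|+\ip{S^\infty}{X^k}^{1/2},
\end{equation}
and the right side tends to zero.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~4.9]{WH}, $\{Y^k\}$ is bounded and
$\sum_ke_k<\infty$. Such a run is a run of Algorithm~\ref{alg:outer} with
$\nu=0$ and any $\Gamma>\sum_ke_k$, since then $\theta_k\equiv1$. Case (b)
therefore contains that theorem.
\end{remark}

\section{Linear convergence}\label{sec:linear}
\emph{Strict complementarity} means that some KKT point
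$(X^\circ,y^\circ,z^\circ)$ has $\rank X^\circ+\rank S^\circ=n$. We write
$p^\circ=\rank X^\circ$, which is then the largest rank of a solution.

\begin{theorem}\label{thm:linear}
Suppose that strict complementarity holds and that $\Xs=\{X^\circ\}$. Run
Algorithms~\ref{alg:outer} and~\ref{alg:inner} with any $\Gamma>0$ and $\nu>0$,
from any $Y^1\in\cN$ and $y^1\in\R^m$. Then $\inf_k\theta_k>0$, and there are
$K>0$ and $\rho\in(0,1)$ such that for all $k$,
\[
\dist(X^k,\Xs)+\|y^k-y^\infty\|+\|S^k-S^\infty\|+\|r^k\|+e_k\le K\rho^k .
\]
The same holds without uniqueness if $\{X^k\}$ is bounded and all its limit
points have rank $p^\circ$.
\end{theorem}

With $\hat Y=Y'$, an iteration costs one gradient, one extreme eigenpair, one
singular value decomposition of the factor and a bounded number of function
values. Accuracy $\epsilon$ thus needs $O(\log(1/\epsilon))$ of each.

The difficulty is that $S^\infty$ may have smaller rank than $S^\circ$, in
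which case the limiting subproblem can lack quadratic growth. For example, let
$n=1$ and $C=0$, with the single constraint $X=0$. Then $\Ys=(-\infty,0]$, and
the subproblem at $y=0$ is to minimize $\frac\sigma2Y^4$. We therefore do not
seek a contraction for the inner step. We bound the mass of $X^k$ in the
degenerate directions, summed over all later iterations, by the distance that
the multiplier has yet to travel.

By Theorem~\ref{thm:global}, the first assertion of Theorem~\ref{thm:linear}
is a special case of the second. We assume the hypotheses of the second and
prepare the proof with four lemmas.

\subsection{Error bounds}
Define
\begin{gather*}
\delta_k=\|y^k-y^\infty\|,\qquad h_k=\dist(y^k,\Ys),\qquad
\eta_k=\ip{S^\infty}{X^k},\qquad\xi_k=\ip{S^\circ}{X^k},\\
a_k=\|r^k\|+\sqrt{\eta_k},\qquad s_k=\delta_k+a_k .
\end{gather*}
All six sequences are nonnegative and tend to zero. Applying \eqref{eq:gap}
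with $y^\circ$ and with $y^\infty$ gives
\begin{equation}\label{eq:xi}
\xi_k=\eta_k+\ip{y^\infty-y^\circ}{r^k}\lesssim a_k .
\end{equation}
Since $\tau_k\le\|S^k-S^\infty\|$ and $\|S^\infty Y^k\|\lesssim\sqrt{\eta_k}$,
estimate \eqref{eq:S} gives
\begin{equation}\label{eq:es}
\|S^k-S^\infty\|+e_k\lesssim s_k .
\end{equation}

Let $P_1$ be the orthogonal projector onto the range of $X^\circ$, which is
$\ker S^\circ$. Every optimal slack matrix annihilates $P_1$, and every
solution $X$ satisfies $X=P_1XP_1$. Let $P_3$ project onto the range of
$S^\infty$, and put $Q=I-P_3$ and $P_2=Q-P_1$. The degenerate directions are
those in the range of $P_2$. With $Y_i^k=P_iY^k$, we have
\begin{equation}\label{eq:blocks}
\|Y_2^k\|+\|Y_3^k\|\lesssim\sqrt{\xi_k},\qquad\|Y_3^k\|\lesssim\sqrt{\eta_k}.
\end{equation}
The hypothesis on limit points implies $P_1X^kP_1\succeq cP_1$ for large $k$.
Hence $\|MP_1\|\lesssim\|MY_1^k\|$, uniformly over $n\times n$ matrices $M$.
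Combining this with $QS^\infty=0$ and the identity
\[
S^kY_1^k=S^kY^k-S^\infty Y^k-(S^k-S^\infty)(Y_2^k+Y_3^k),
\]
we obtain
\begin{equation}\label{eq:SP}
\|QS^kP_1\|\lesssim e_k+s_k\sqrt{\xi_k},\qquad
\|S^kP_1\|\lesssim e_k+\sqrt{\eta_k}+s_k\sqrt{\xi_k}.
\end{equation}

Write $\cE=(\cA,\cB)$. We repeatedly use the fact that a fixed linear map has
a bounded right inverse on its range. In the next two proofs we drop the index
$k$. Parts (i) and (iii) of the first lemma are forms of the standard error
bounds under strict complementarity \cite{Sturm,LDZ}.

\begin{lemma}\label{lem:eb}
We have
\[
\text{\rm(i)}\ \dist(X^k,\Xs)\lesssim\|r^k\|+\sqrt{\xi_k},\qquad
\text{\rm(ii)}\ h_k\lesssim e_k+a_k+s_k\sqrt{\xi_k},\qquad
\text{\rm(iii)}\ h_k^2\lesssim e_k+\|r^k\|^2 .
\]
\end{lemma}
\begin{proof}
(i) By \eqref{eq:blocks}, $\|X-P_1XP_1\|\lesssim\sqrt\xi$. Thus $P_1XP_1$ is
within $K(\|r\|+\sqrt\xi)$ of a point $X'$ of the affine space
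$\{X'=P_1X'P_1,\ \cE(X')=(b,d)\}$, which contains $X^\circ$. Since
$P_1XP_1\succeq cP_1$, we have $X'\succeq0$ for large $k$. As $S^\circ X'=0$, it
follows that $X'\in\Xs$.

(ii) The linear system $(C-\cE^*(y',z'))P_1=0$ is solved by
$(y^\circ,z^\circ)$. So it has a solution $(y',z')$ within $K\|SP_1\|$ of
$(\tilde y,z)$. Its slack matrix satisfies $S'\succeq-\tau'(I-P_1)$ with
$0\le\tau'\lesssim\tau+\|SP_1\|$. Choose $\gamma>0$ with
$S^\circ\succeq\gamma(I-P_1)$. The matrix
$(\gamma S'+\tau'S^\circ)/(\gamma+\tau')$ is positive semidefinite and
annihilates $X^\circ$, so $(\gamma y'+\tau'y^\circ)/(\gamma+\tau')\in\Ys$. Since
$y'$ is bounded,
\begin{equation}\label{eq:h}
h\lesssim\|SP_1\|+\tau+\|r\|.
\end{equation}
Now use \eqref{eq:SP}.

(iii) Taking for $y^\star$ in \eqref{eq:g} the point of $\Ys$ nearest to $y$
gives $g\ge-h\|r\|$. Hence $\ip S{X^\circ}=\ip SX-g\le e+h\|r\|$. The matrix
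$M=S+\tau I$ is positive semidefinite and bounded, so
\[
\|MP_1\|^2\le\|M\|\ip M{P_1}\lesssim\ip M{X^\circ}\lesssim e+h\|r\|.
\]
By \eqref{eq:h}, $h^2\lesssim e+h\|r\|+\|r\|^2$. Young's inequality removes the
middle term.
\end{proof}

The second lemma sharpens the first-order bound $g_k\lesssim e_k$ of
\eqref{eq:g} to a second-order bound.

\begin{lemma}\label{lem:g}
$g_k\lesssim(e_k+s_k\sqrt{\xi_k})\,a_k+s_k\xi_k$.
\end{lemma}
\begin{proof}
Let $\cT=\{\Delta\in\Sn\mid\Delta=Q\Delta Q,\ P_2\Delta P_2=0\}$. Decompose
$X-X^\circ=\Delta_0+Y_2Y_2\T+N$, where
\[
\Delta_0=QXQ-Y_2Y_2\T-X^\circ\in\cT,\qquad N=X-QXQ=YY_3\T+Y_3Y\T-Y_3Y_3\T .
\]
We bound the inner product of $S$ with each part. Since $S^\infty Y_2=0$ and
$S\succeq-\tau I$,
\begin{align*}
\ip S{Y_2Y_2\T}&=\ip{S-S^\infty}{Y_2Y_2\T}\lesssim s\xi,\\
\ip SN&=2\ip{SY}{Y_3}-\ip{SY_3}{Y_3}\le2\|SY\|\|Y_3\|+\tau\|Y_3\|^2\lesssim ea .
\end{align*}
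By \eqref{eq:xi} and \eqref{eq:blocks}, the vector
$\cE(\Delta_0)=(r,0)-\cE(Y_2Y_2\T+N)$ has norm $\lesssim a$. A right inverse of
$\cE|_\cT$ gives $\Delta\in\cT$ with $\cE(\Delta)=\cE(\Delta_0)$ and
$\|\Delta\|\lesssim a$. The matrix $S-S^\infty$ lies in the range of $\cE^*$,
and $S^\infty$ is orthogonal to $\cT$. Hence $\ip S{\Delta_0-\Delta}=0$. As
$\Delta=Q\Delta P_1+P_1\Delta P_2$, estimate \eqref{eq:SP} gives
\[
\ip S{\Delta_0}=\ip S\Delta\le2\|QSP_1\|\|\Delta\|\lesssim(e+s\sqrt\xi)\,a .
\qedhere
\]
\end{proof}

\subsection{The remaining motion of the multiplier}
By Lemma~\ref{lem:fejer}, the tails
\[
T_k^\eta=\sum_{j\ge k}\alpha_j\eta_j,\qquad T_k^\xi=\sum_{j\ge k}\alpha_j\xi_j
\]
are finite and tend to zero.

\begin{lemma}\label{lem:tail}
$T_k^\xi\lesssim T_k^\eta+\delta_k$ and
$\delta_k\lesssim h_k+(T_k^\eta T_k^\xi)^{1/2}$.
\end{lemma}
\begin{proof}
We have $y^k-y^\infty=\sum_{j\ge k}\alpha_jr^j$. Summing the identity in
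\eqref{eq:xi} with weights $\alpha_j$ gives
$T_k^\xi=T_k^\eta+\ip{y^\infty-y^\circ}{y^k-y^\infty}$, which proves the first
bound.

Let $\bar y$ be the projection of $y^k$ onto $\Ys$, with slack matrix $\bar S$,
and put $M=S^\infty-\bar S$. The slack is affine on $\Ys$, so
$\|M\|\le K\|\bar y-y^\infty\|$. Also $MP_1=0$ and
$P_2MP_2=-P_2\bar SP_2\preceq0$. For large $k$ and all $j\ge k$,
\eqref{eq:gap} and \eqref{eq:blocks} yield
\[
\ip{\bar y-y^\infty}{r^j}=\ip M{X^j}\le\ip{M(2Y_2^j+Y_3^j)}{Y_3^j}
\le K\|\bar y-y^\infty\|\sqrt{\xi_j\eta_j}.
\]
By the projection inequality and the Cauchy--Schwarz inequality,
\[
\|\bar y-y^\infty\|^2\le\ip{\bar y-y^\infty}{y^k-y^\infty}
\le K\|\bar y-y^\infty\|\,(T_k^\eta T_k^\xi)^{1/2}.
\]
Since $\delta_k\le h_k+\|\bar y-y^\infty\|$, the second bound follows.
\end{proof}

\begin{lemma}\label{lem:contract}
If $\theta_k\to0$, then $s_k\lesssim\exp(-c\,\Theta_k)$ for some $c>0$.
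\end{lemma}
\begin{proof}
Fix $\lambda>0$ with $\lambda\le\sigma_{\min}/2$ and
$\lambda c_2\le\sigma_{\min}^2/2$. By \eqref{eq:lower} with
$y^\star=y^\infty$, the number $\delta_k^2+\lambda F_k$ lies between $cs_k^2$
and $Ks_k^2$. Let $u_k$ be its square root. Adding $\lambda$ times
\eqref{eq:descent} to \eqref{eq:fejer} gives, for some $c_3>0$,
\[
u_{k+1}^2\le u_k^2-2c_3(\theta_ka_k^2+e_k^2)+2\alpha_kg_k .
\]
By Lemma~\ref{lem:g} and Young's inequality,
$2\alpha_kg_k\le c_3\theta_ka_k^2+K\theta_k(e_k^2+s_k^2\xi_k+s_k\xi_k)$ for
large $k$. Since $\theta_k\to0$ and $s_k\to0$, there is $K_1$ such that for
large $k$,
\begin{equation}\label{eq:lyap}
u_{k+1}^2\le u_k^2-c_3(\theta_ka_k^2+e_k^2)+2K_1\alpha_k\xi_ku_k .
\end{equation}

We first bound the tails. Inequality \eqref{eq:lyap} implies
$u_{k+1}\le u_k+K_1\alpha_k\xi_k$, so $u_j\le u_k+K_1T_k^\xi$ for $j\ge k$.
Summing \eqref{eq:lyap} from $k$ onward and using Lemma~\ref{lem:tail}, we get
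\[
T_k^\eta\le\sigma_{\max}\sum_{j\ge k}\theta_ja_j^2
\lesssim u_k^2+T_k^\xi(u_k+T_k^\xi)\lesssim u_k^2+(T_k^\eta)^2 .
\]
As $T_k^\eta\to0$, the last term can be absorbed on the left. Thus
$T_k^\eta\lesssim u_k^2$, and then $T_k^\xi\lesssim u_k$ by
Lemma~\ref{lem:tail}.

Lemmas~\ref{lem:tail} and~\ref{lem:eb}(ii) now give
\[
s_k=\delta_k+a_k\lesssim e_k+a_k+s_k\sqrt{\xi_k}+s_k^{3/2}.
\]
The last two terms can again be absorbed, so $u_k\lesssim e_k+a_k$. Inserting
this in \eqref{eq:lyap}, we find $c_4\in(0,1)$ such that for large $k$,
\[
u_{k+1}^2\le u_k^2+2u_k(K_1\alpha_k\xi_k-c_4\theta_ku_k)
\le\big((1-c_4\theta_k)u_k+K_1\alpha_k\xi_k\big)^2 .
\]
Put $W_k=u_k+K_1T_k^\xi$. Since $\alpha_k\xi_k=T_k^\xi-T_{k+1}^\xi$ and
$W_k\lesssim u_k$, we conclude that
\[
W_{k+1}\le W_k-c_4\theta_ku_k\le(1-c\,\theta_k)W_k
\]
for large $k$. The claim follows from $s_k\lesssim W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
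Suppose that $\theta_k\to0$. Since $\Theta_k\to\infty$, we have
$\sum_{j<k}\theta_j^2=o(\Theta_k)$. Hence \eqref{eq:Theta} gives first
$\log w_k=o(\Theta_k)$ and then $\log k=o(\Theta_k)$. By \eqref{eq:es} and
Lemma~\ref{lem:contract},
\[
w_ke_k\le\exp\big(-c\,\Theta_k+o(\Theta_k)\big)\le k^{-2}
\]
for large $k$. So $E_k$ is bounded, which contradicts $\theta_k\to0$.

The nonincreasing sequence $\theta_k$ therefore has a limit $\theta_\infty>0$.
Then $E_k$ is bounded and $w_k\ge(1+\nu\theta_\infty^2)^{k-1}$, so
$e_k\le E_k/w_k$ tends to zero R-linearly. Apply \eqref{eq:fejer} at the point
of $\Ys$ nearest to $y^k$, and then use \eqref{eq:g} and
Lemma~\ref{lem:eb}(iii). For large $k$ and some $c'\in(0,1)$, $K'>0$,
\[
h_{k+1}^2\le h_k^2-\theta_\infty\sigma_{\min}^2\|r^k\|^2+Ke_k
\le(1-c')h_k^2+K'e_k .
\]
Thus $h_k$ tends to zero R-linearly, and by the first inequality so does
$\|r^k\|$. The same follows for
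$\delta_k\le\sigma_{\max}\sum_{j\ge k}\|r^j\|$, for $\eta_k$ by \eqref{eq:eta},
and for $\xi_k$ by \eqref{eq:xi}. Estimate \eqref{eq:es} and
Lemma~\ref{lem:eb}(i) complete the proof.
\end{proof}

\subsection{The final factorization size}
If the limit is itself strictly complementary, the truncation finds the rank
of the solution. Under the hypotheses of Theorem~\ref{thm:linear}, this is
automatic when the dual solution is unique. A related identification result
for the dual method is proved in \cite{WHX}.

\begin{proposition}
In Theorem~\ref{thm:linear}, let $\Xs=\{X^\circ\}$ with $X^\circ\ne0$, and
suppose that $\rank S^\infty=n-p^\circ$. If all positive eigenvalues of
$X^\circ$ exceed $\zeta^2\lambda_{\max}(X^\circ)$, then $Y^k$ has exactly
$p^\circ$ columns for all large $k$.
\end{proposition}
\begin{proof}
Let $\hat X=\hat Y\hat Y\T$ be the matrix from Step 2 in the computation of
$Y^{k+1}$. We have $\Phi_{k+1}(\hat X)\le\Phi_{k+1}(X^k)\to f^\star$. By
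\eqref{eq:lower} with $y^\star=y^\infty$ and Lemma~\ref{lem:pre},
$\hat X\to X^\circ$. So Step 3 eventually keeps exactly $p^\circ$ columns. The
deleted part $Z=\hat X-\check Y\check Y\T\succeq0$ tends to zero, and it is
supported on a spectral subspace of $\hat X$ that converges to $\ker X^\circ$.

The matrix $\hat S=\nabla\Phi_{k+1}(\hat X)-\cB^*(z^\infty)$ tends to
$S^\infty$, which is positive definite on $\ker X^\circ$. Hence
$\ip{\hat S}Z\ge c\|Z\|$ for large $k$, and $\hat S\hat X\to0$.
Lemma~\ref{lem:slope} and Taylor's formula give
\[
\Phi_{k+1}(\cR(\hat X-Z))-\Phi_{k+1}(\hat X)
\le-c\|Z\|+K\|\hat S\hat X\|\|Z\|+K\|Z\|^2\le0
\]
for large $k$, so Step 4 accepts the truncation.
\end{proof}

\section{Cycling without damping}\label{sec:cycle}
We recall the practical algorithm of \cite[Section~5]{WH}. It starts from
$y=0$ and a size $p_0$. In each iteration it approximately minimizes the
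factorized augmented Lagrangian over $\cN_p$, takes the full multiplier step
and forms $S$. The next size is $\hat p+\min\{n_{\rm ne},\delta_{\rm ne}\}$.
Here $\hat p$ is the number of singular values of $Y$ exceeding $\zeta$ times
the largest, $n_{\rm ne}$ is the number of negative eigenvalues of $S$, and
$\delta_{\rm ne}\ge1$ is a parameter. The penalty is raised, up to
$\sigma_{\max}$, whenever the feasibility residual exceeds a fixed multiple of
the gradient norm, and is lowered otherwise.

\begin{theorem}\label{thm:cycle}
Let $\delta_{\rm ne}\ge1$, $n\ge\delta_{\rm ne}+2$ and $\sigma>0$. There is a
strictly complementary unit-trace instance of \eqref{sdp}, with a unique
solution of rank $\delta_{\rm ne}+2$, that has the following property. Start
the above algorithm with $p_0=1$ and penalty $\sigma=\sigma_{\max}$, and solve
each subproblem to global optimality over $\cN_p$. Then $(X,y,p)$ has period
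three, and $\|\cA(X)-b\|\ge1/3$ in every iteration.
\end{theorem}
\begin{proof}
Let $q=\delta_{\rm ne}+1$, $P=\Diag(0,1,\dots,1)$ and
\[
G(t)=\Diag(1-t,\ t/q,\dots,t/q,\ 0,\dots,0),
\]
with $q$ entries equal to $t/q$. For $X\in\Sn$ write $t=\ip PX$ and
$\Delta=X-G(t)$. Identify $\R\times\Sn$ isometrically with $\R^m$, and take
\[
C=\tfrac\sigma{12}P,\qquad\cA(X)-b=(t-\tfrac13,\ 3q\Delta),\qquad
\cB(X)=\Tr X,\qquad d=1 .
\]
The only feasible point is $G(1/3)$. Since $\cA$ is injective, $\cA^*$ is onto.
So the projector onto $\ker G(1/3)$ is an optimal slack matrix, and strict
complementarity holds.

On $\cM$ we have $t=1-X_{11}\in[0,1]$, and $t=0$ only at $G(0)$. For a
multiplier $y=(\sigma(\beta-\frac14),0)$, the augmented Lagrangian equals a
constant plus $\sigma/2$ times
\[
\psi_\beta(X)=(t-\beta)^2+9q^2\|\Delta\|^2 .
\]
If the subproblem returns $G(t)$, the next multiplier has the same form with
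$\beta^+=\beta-t+\frac13$, and $S=\sigma(t-\beta)(P-tI)$. The initial
multiplier corresponds to $\beta=\frac14$. We claim that the iterations repeat
the following three rows.
\[
\begin{array}{c|c|c|c|c|c|c}
p&\beta&\text{minimizer}&S/\sigma&n_{\rm ne}&\text{next }p&\beta^+\\\hline
1&1/4&G(0)&-P/4&n-1&q&7/12\\
q&7/12&G(1)&5(P-I)/12&1&q+1&-1/12\\
q+1&-1/12&G(0)&P/12&0&1&1/4
\end{array}
\]
The matrices $G(0)$ and $G(1)$ have ranks $1$ and $q$, and each has equal
nonzero eigenvalues, so $\hat p$ is the exact rank for every $\zeta$. In each
row the gradient vanishes and the residual is $1/3$ or $2/3$, so the penalty
stays at $\sigma_{\max}$. It remains to show that the third column gives the
unique minimizer among matrices in $\cM$ of rank at most $p$.

\emph{First row.} If $\rank X=1$, the off-diagonal entries in the first row and
column of $X$ give $\|\Delta\|^2\ge2t(1-t)$. Hence, for $t>0$,
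\[
\psi_{1/4}(X)-\psi_{1/4}(G(0))\ge t\big(t-\tfrac12+18q^2(1-t)\big)>0 .
\]

\emph{Second row.} Let $\rank X\le q$. We claim that
$\|\Delta\|^2\ge t^2(1-t)/(4q^2)$. This is clear if $\|\Delta\|\ge t/(2q)$.
Otherwise $t>0$, and the leading block
$\left(\begin{smallmatrix}1-t&x\T\\x&W\end{smallmatrix}\right)$ of $X$ of order
$q+1$ has $W\succeq\frac t{2q}I$. This block is singular, so
\[
1-t=x\T W^{-1}x\le\frac{2q}t\|x\|^2\le\frac qt\|\Delta\|^2,
\]
which implies the claim. Consequently, for $t<1$,
\[
\psi_{7/12}(X)-\psi_{7/12}(G(1))\ge(1-t)\big(\tfrac94t^2-t+\tfrac16\big)>0,
\]
because the quadratic factor has discriminant $-1/2$. For $t=1$ the difference
is $9q^2\|\Delta\|^2$, which vanishes only at $G(1)$.

\emph{Third row.} Since $t\ge0$, the function $\psi_{-1/12}$ is minimized over
all of $\cM$ only at $G(0)$.
\end{proof}

\begin{remark}
In each row, the point $Y'$ of Algorithm~\ref{alg:inner} has at most $p$
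columns. The global minimizer is thus an admissible $\hat Y$, and truncation
leaves $\hat Y\hat Y\T$ unchanged. Hence Theorems~\ref{thm:global}(a)
and~\ref{thm:linear} become false if $\theta_k$ is replaced by $1$. The example
concerns the outer scheme with globally solved subproblems. We do not claim
that a particular trust-region code follows this cycle.
\end{remark}

\section{Conclusions}\label{sec:con}
With one self-adaptive damping factor, the low-rank ALM needs no accuracy
requirement on its subproblems. One gradient and one eigenvector per
multiplier update give global convergence, and they give a linear rate for
every strictly complementary SDP with a unique solution. Without the damping,
even global minimization at the current factorization size can fail.

Three questions remain. The constants in Theorem~\ref{thm:linear} depend on the
run, in particular on $y^\infty$, and we have no uniform bound for them. When
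the solution is not unique, we do not know whether the rank condition on the
limit points can be removed. Finally, this paper is theoretical, and good
values of $\Gamma$ and $\nu$ have yet to be determined by experiment.

\end{document}
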